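\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\title{Polynomial-Time Replicable Clustering\\ Beyond the Euclidean Norm}
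\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering algorithm is replicable if two runs that use the same random
seed but independent samples return the same centers with high probability.
Esfandiari, Karbasi, Mirrokni, Velegkas and Zhou gave such algorithms for
statistical $k$-medians, $k$-means and $k$-centers under any sign-invariant
norm. Except for Euclidean $k$-medians and $k$-means, their time and sample
complexity are exponential in the dimension $d$. We remove this dependence.
For every sign-invariant norm, including $\ell_\infty$, Top-$\ell$ and
ordered norms, we give a replicable $O(\log\log k)$-approximation for
$k$-medians in time \emph{polynomial in both $k$ and $d$}. For each
$\gamma\in(0,1)$, the same algorithm gives an $O(1/\gamma)$-approximation in
time $\poly(d)\,k^{O(\log^\gamma k)}$. For an \emph{arbitrary} norm we give
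an $O(1)$-approximation in time $\poly(d)\,k^{O(\log k\log\log k)}$. It rests
on a substitute for dimensionality reduction that works in every normed
space. The results extend to $(k,p)$-clustering for each fixed $p$, to
$k$-centers, and to pure differential privacy.
\end{abstract}

\section{Introduction}\label{sec:intro}

Clustering is used to learn something about a population, but it is computed
from a sample. A second laboratory that repeats the analysis on new data will
usually get different centers, and it has no easy way to tell sampling noise
from a real disagreement. Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS}
proposed a guarantee that settles the matter: if the two laboratories share a
random seed, then their outputs should be identical with high probability.
Esfandiari, Karbasi, Mirrokni, Velegkas and Zhou \cite{EKMVZ} showed that the
standard center-based objectives can be approximated under this constraint.

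Their algorithms place a grid on $\R^d$ and look for its heavy cells, which
takes time exponential in $d$. For the Euclidean norm they avoid this cost
with a random projection. For the other norms in their setting no such
projection is available, and they name this as the main bottleneck. Without
replicability the norm makes little difference. A sample point is a good
center for its own cluster, so a constant ratio is achievable in polynomial
time in any metric. A replicable algorithm cannot use this fact directly,
because two runs need not have any sample point in common.

Is the exponential dependence on $d$ then a price that replicability must
pay outside Euclidean space? We show that it is not, for any norm.

\subsection{Related Works}

\textbf{Replicable Clustering.}
The closest work is \cite{EKMVZ}, and Table~\ref{tab} compares the bounds.
The reduction from privacy to replicability of Bun et al.\ \cite{BGH},
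applied to the exponential mechanism over a net, gives polynomial sample
complexity in any norm, but it takes time exponential in $kd$. Our concern
is the running time.

\textbf{Private Clustering.}
Gupta et al.\ \cite{GLMRT} cluster privately in any finite metric, in time
polynomial in the size of the metric space. For a net of $\R^d$ this is
exponential in $d$. The Euclidean algorithms of \cite{NSV,KS,GKM} use random
projections or locality-sensitive hashing, and passing from another norm to
the Euclidean one can cost a factor $\sqrt d$. From these works we take the
plan of reducing clustering to the search for one dense ball. Ghazi et al.\
\cite{GGKKKM} prove computational lower bounds for private coresets. Our
algorithms do not build a coreset.

\textbf{Combinatorial Clustering.}
For each fixed $p$, local search gives a constant ratio for
$(k,p)$-clustering in any metric \cite{GT}. In $\ell_\infty$ it is NP-hard to
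beat ratio $2$ for $k$-medians or $4$ for $k$-means \cite{CKL}, so some loss
is unavoidable for efficient algorithms. Our reduction to dense balls follows
adaptive sampling \cite{ADK} and the two-level scheme of \cite{GMMO}.

\textbf{Nearest Neighbor Search.}
Indyk's data structure for $\ell_\infty$ \cite{Indyk} uses a dichotomy:
either some coordinate gives a good cut, or all coordinates have doubly
exponential tails. Our algorithm for sign-invariant norms is inspired by it,
and has a trade-off of the same shape. In such a norm no single coordinate
needs to carry any noticeable distance, so the dichotomy has to be rebuilt.
For nearest neighbor search, doubly logarithmic guarantees were extended in
\cite{ANNRW17} to norms that are also permutation-invariant. One of our tools
(Theorem~\ref{thm:ball}(b)) is an algorithmic counterpart of the spectral gap
inequality for general norms of \cite{Naor,ANNRW18}.

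\textbf{Sampling Arguments.}
Counting stars, as our potential function does, is familiar from dependent
random choice \cite{FoxSudakov}. Replacing a measure by a few samples from it
is the method of \cite{LMM,CS}; see \cite{Fei,HKL} for recent refinements in
additive combinatorics. We apply it to logit equilibria \cite{MP} through
stochastic fictitious play \cite{FK}, and we add up the prediction errors by
the chain rule, as in \cite{YB}.

\section{Setting \& Notation}\label{sec:setting}

Let $\norm\cdot$ be a norm on $\R^d$, let $B(c,r)$ be its closed ball of
radius $r$ about $c$, and let $\cB=B(0,1/2)$. Samples come from a Borel
distribution $P$ on a set $\cX\subseteq\cB$. Arithmetic operations and norm
evaluations have unit cost. We write $|x|$ for the Euclidean norm.
Logarithms inside $O(\cdot)$ are taken to be at least $1$.

The norm is \emph{sign-invariant} if it is unchanged when a coordinate is
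negated. As in \cite{EKMVZ}, we then scale the coordinates so that the
standard basis vectors have norm $1$. Such a norm is monotone in the absolute
values of the coordinates, and
$\norm x_\infty\le\norm x\le\norm x_1$.

For an \emph{arbitrary} norm we assume coordinates in which
\begin{equation}\label{eq:john}
 \norm x\le|x|\le\Gamma\norm x
\end{equation}
for a known $\Gamma$ with $2\le\Gamma\le\poly(d)$. They exist by John's
theorem, and ellipsoidal rounding of the unit ball finds them \cite{GLS}.

\subsection{Clustering Objectives}

In both problems we choose a set $F\subseteq\cB$ of at most $k$ centers, and
$\OPT$ is the least possible cost.

\begin{prob}[Statistical $(k,p)$-Clustering]
For a fixed $p\ge1$, minimize $\cost(F)=\E_{x\sim P}\dist(x,F)^p$. The cases
$p=1$ and $p=2$ are $k$-medians and $k$-means.
\end{prob}

\begin{prob}[Statistical $k$-Centers]
Minimize $\sup_{x\in\cX}\dist(x,F)$.
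\end{prob}

\subsection{Replicability}

\begin{defn}[Replicable Algorithm; \cite{ILPS}]
An algorithm $\mathcal A$ is \emph{$\rho$-replicable} if for every $P$ we
have $\Pr[\mathcal A(X;\omega)=\mathcal A(X';\omega)]\ge1-\rho$, where $X,X'$
are independent i.i.d.\ samples from $P$ and $\omega$ is a common random
string.
\end{defn}

All our algorithms have the following form, a variant of the statistical
query model in which a query may involve several samples.

\begin{defn}[Query Algorithm]
An \emph{experiment} is a randomized procedure that draws samples from $P$
and returns a number in $[0,1]$. A \emph{query algorithm with budget $N$} is
a deterministic algorithm that runs for at most $N$ steps. It sees $P$ only
by submitting experiments of at most $N$ steps each. The reply is the mean of
the experiment, with an arbitrary error of at most $1/N$.
\end{defn}

\begin{lem}[After \cite{ILPS,DMNS}]\label{lem:sim}
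Let $0<\delta\le\rho/3$. A query algorithm with budget $N$ has a
$\rho$-replicable simulation that uses $\poly(N/\rho)\log(1/\delta)$ time and
samples, in which all replies are valid with probability at least $1-\delta$.
For $\eps_0\le1$ it also has an $\eps_0$-differentially private simulation,
with $\eps_0$ in place of $\rho$ in the bound.
\end{lem}

We use two conventions. First, stopping an experiment of expected length $t$
after $tM$ steps changes its mean by at most $1/M$. So a query algorithm can
be run, with budget $\poly(N,t)$, on any distribution that we know how to
sample from $P$ in expected time $t$. Second, every subroutine is stopped at
its budget, and it returns the origin if it has not finished. A call whose
hypothesis fails therefore costs no extra time.

\section{Main Results}\label{sec:results}

In this section $\poly$ hides a polynomial in $d$, $1/\eps$ and $1/\rho$.
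Each algorithm is $\rho$-replicable, succeeds with probability $0.99$, and
outputs its centers explicitly. Each time bound also bounds the number of
samples. The first theorem covers the whole class of norms studied in
\cite{EKMVZ}.

\begin{thm}[Informal]\label{thm:inf1}
For every sign-invariant norm, statistical $k$-medians can be solved
replicably
\begin{itemize}
\item with cost $O(\log\log k)\OPT+\eps$ in time $\poly\cdot\,k^{O(1)}$, and
\item with cost $O(1/\gamma)\OPT+\eps$ in time
$\poly\cdot\,k^{O(\log^\gamma k)}$, for every $\gamma\in(0,1)$.
\end{itemize}
For $(k,p)$-clustering the ratios are raised to the power $p$.
\end{thm}

The second theorem assumes nothing about the norm. It applies, for example,
to matrix norms and to transportation norms.

\begin{thm}[Informal]\label{thm:inf2}
For every norm and every fixed $p$, statistical $(k,p)$-clustering can be
solved replicably with cost $O(1)\OPT+\eps$ in time
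$\poly\cdot\,k^{O(\log k\log\log k)}$.
\end{thm}

The $k$-centers problem cannot be solved from samples unless the clusters
have noticeable mass. The next theorem replaces the bound $(1/\eps)^{O(d)}$
of \cite{EKMVZ} by a polynomial in $d/\eps$.

\begin{thm}[Informal]\label{thm:inf3}
Suppose $\cX$ is covered by $k$ balls of radius $r_*$, each of mass at least
$\alpha$. For every sign-invariant norm, one can replicably cover $\cX$ by
$k$ balls of radius $O(\log\log\frac1\alpha)(r_*+\eps)$ in time
$\poly\cdot\,\alpha^{-O(1)}$. For every norm, radius $O(r_*+\eps)$ is
achievable in time
$\poly\cdot\exp(O(\log^2\frac1\alpha\log\log\frac1\alpha))$.
\end{thm}

By Lemma~\ref{lem:sim}, all three theorems also hold with pure differential
privacy in place of replicability.

\section{Overview of $(k,p)$-Clustering}\label{sec:overview}

The algorithm has three steps.
\begin{enumerate}
\item Replicably find a small ball of large mass in the distribution weighted
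by the current cost, and add its center.
\item Repeat until the centers, of which there may be more than $k$, have low
cost.
\item Estimate the mass served by each center, and solve the resulting
weighted instance with a combinatorial algorithm.
\end{enumerate}
The first step is where the work lies.

\subsection{Dense Balls}

\begin{defn}[Ball Finder]
A \emph{ball finder with blow-up $\Lambda\ge1$} is a query algorithm that
receives $r\in(0,1]$ and $\alpha\in(0,1/2]$ and outputs $c\in\cB$. If some
ball of radius $r$ has mass at least $\alpha$, then it must satisfy
$P(B(c,\Lambda r))\ge\alpha^4$.
\end{defn}

The requirement $c\in\cB$ costs at most a factor $2$ in $\Lambda$. Indeed,
scaling a point $c\notin\cB$ back to $\cB$ moves it by $\dist(c,\cB)$.

\begin{thm}\label{thm:ball}
Let $L=\ln(1/\alpha)$. There are ball finders with the following guarantees.
\begin{enumerate}
\item[(a)] For a sign-invariant norm and any integer $q\ge32$: blow-up
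$O(1+\log L/\log q)$ and budget $\poly(d/r)\,\alpha^{-O(q)}$.
\item[(b)] For any norm: blow-up $O(\log\Gamma)$ and budget
$\poly(d/(r\alpha))$.
\item[(c)] For any norm: blow-up $6$ and budget
$\poly(d/r)\exp(O(L^2\log L))$.
\end{enumerate}
\end{thm}

Calling a ball finder repeatedly gives a geometric version of the replicable
heavy hitters routine used in \cite{ILPS,EKMVZ}.

\begin{lem}[Covering]\label{lem:cover}
With $O(\alpha^{-5})$ calls to a ball finder with blow-up $\Lambda$, a query
algorithm can output at most $4\alpha^{-5}$ points of $\cB$ with two
properties. Each listed point is within $\Lambda r$ of $\cX$, and every $x$
with $P(B(x,r))\ge\alpha$ is within $(\Lambda+1)r$ of the list.
\end{lem}

\subsection{Replicable Median Search}\label{sec:median}

We describe the finder of Theorem~\ref{thm:ball}(a). It reweights $P$ by a
function $f:\cB\to[0,1]$ and outputs a coordinatewise median of the
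reweighted distribution.

A \emph{star} consists of a hub and $q$ leaves within distance $2r$ of the
hub. We maintain a potential that compares the weight of the stars with the
total weight. To \emph{test} a function $a:\cB\to[0,1]$ is to check whether
replacing $f$ by $fa$ or $f(1-a)$ raises the potential. If it does, we make
the replacement and start again. If it does not, we learn that few stars have
many leaves on which $a$ is large.

Encode a point by the set of coordinate thresholds that separate it from the
median. An \emph{$R$-sketch} of the point is what remains after we forget a
part of this encoding of norm at most $R$. Suppose that each threshold
appears in the sketches of at most a $v$ fraction of the points, and that all
tests pass. Then a given threshold is popular among the leaves of only a
$v^{q/4}$ fraction of the hubs. Let each point keep only the thresholds that
are popular at its hub. By sign-invariance, this adds little more than $O(r)$
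to $R$, while $v$ drops to $v^{\Omega(q)}$.

The new sketches depend on the hubs, which two runs do not share. However, we
only need to know that they exist. The sketches of a point form a convex set,
so multiplicative weights can find equally good ones, given by a rule that
both runs agree on. After $O(1+\log L/\log q)$ rounds every threshold is too
rare to be popular in a heavy ball. The empty set is then a sketch of every
point of that ball, which means that the ball is close to the median.

\begin{alg}[Replicable Median Search]\label{alg:median}
The parameters $T$ and $R_t$ are set in Appendix~\ref{app:sign}. Start with
$f\equiv1$.
\begin{enumerate}
\item Compute an approximate coordinatewise median $m$ of $P$ weighted by
$f$. Let $a_0$ map each point to its full encoding.
\item For $t=0,1,\dots,T$:
\begin{enumerate}
\item Test every coordinate of $a_t$. If $f$ changes, go to Step 1.
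\item If $t<T$, use multiplicative weights to compute a rule $a_{t+1}$ that
gives every point an $R_{t+1}$-sketch and uses each threshold rarely.
\end{enumerate}
\item Output $m$, scaled into $\cB$.
\end{enumerate}
\end{alg}

\subsection{Putting it Together}

\begin{thm}[Theorems~\ref{thm:inf1} and~\ref{thm:inf2}; Formal]\label{thm:kp}
Fix $p\ge1$. Let $k\ge2$, $\eps,\rho\in(0,1)$ and $0<\delta\le\rho/3$. There
is a $\rho$-replicable algorithm that with probability at least $1-\delta$
outputs at most $k$ centers with
\[
 \cost(F)\le C_p\,\Lambda^p\OPT+\eps ,
\]
where $C_p$ depends only on $p$. It uses
$\poly(d/(\eps\rho))\log(1/\delta)\cdot\mathcal T$ time and samples. We may
take:
\begin{enumerate}
\item[(a)] $\Lambda=1+\log\log k/\log q$ and $\mathcal T=k^{O(q)}$, for a
sign-invariant norm and any integer $q\ge32$;
\item[(b)] $\Lambda=\log\Gamma$ and $\mathcal T=k^{O(1)}$, for any norm;
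\item[(c)] $\Lambda=1$ and $\mathcal T=k^{O(\log k\log\log k)}$, for any
norm.
\end{enumerate}
\end{thm}

Here logarithms are in base $2$. Theorem~\ref{thm:inf1} is part (a) with
$q=32$ and with $q=32\lceil\log^\gamma k\rceil$.

When $\OPT>0$, the additive error can be traded for a factor $\poly(1/\OPT)$
in the running time, which is the form used in \cite{EKMVZ}. For
$i=1,2,\dots$, run the algorithm with $\eps=2^{-i}$ and estimate the cost of
its output to within $\eps$, using parameters $\rho2^{-i}$ and $\delta2^{-i}$
for the round. Stop when the estimate is at least $3\eps$. This happens once
$\eps\le\OPT/4$ at the latest. At that point $\eps\le\cost(F)/2$, so the
ratio at most doubles.

\section{Arbitrary Norms and Dimensionality Reduction}\label{sec:dim}

The coordinates of an arbitrary norm may tell us nothing about distances, and
the argument above then gives only blow-up $O(\log\Gamma)$. To get a
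constant, we first replace $P$ by a distribution in which a dense ball has
shrunk by a factor of order $\log\Gamma$.

Let $W:\cB\times\cB\to[0,1]$ be symmetric and measurable, and let
$\lambda\ge1$. For a probability measure $\mu$, put
$W\mu(z)=\int W(y,z)\,d\mu(y)$. Define the probability measure
$\mathcal G(\mu)$ by
\[
 \frac{d\mathcal G(\mu)}{dP}(z)=\frac{e^{-\lambda W\mu(z)}}{Z(\mu)},
 \qquad Z(\mu)=\int e^{-\lambda W\mu}\,dP .
\]
We call $\mu$ an \emph{equilibrium} if $\mathcal G(\mu)=\mu$. The
\emph{self-attracting process} draws $y_1\sim P$ and then
$y_{i+1}\sim\nu_i:=\mathcal G(\hat\mu_i)$, where $\hat\mu_i$ is the empirical
measure of $y_1,\dots,y_i$.

\begin{thm}[Equilibria Are Low-Dimensional]\label{thm:eq}
Let $\eta\in(0,1)$, $M=\lceil\lambda^2/\eta^2\rceil$ and
$\Theta=\lambda+\frac{\lambda^2}8(1+\ln M)$. For every equilibrium $\mu$, the
self-attracting process satisfies
\[
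 \Pr[\TV(\nu_M,\mu)\le\eta]\ge\tfrac14e^{-2\Theta}.
\]
\end{thm}

The process does not depend on $\mu$. So at most
$(2\lambda/\eta)^{O(\lambda^2)}$ equilibria can be more than $2\eta$ apart
from each other. In this sense the set of equilibria has dimension
$O(\lambda^2)$, whatever the ambient space is.

We let $W$ indicate distance greater than $2r$, and take
$\lambda=O(\log(1/(\alpha\eta)))$. A dense ball then forces an equilibrium
that lies almost entirely in a heavy set of diameter $4r$. A clipped mean of
$\nu_M$ lands within $O(\eta r)$ of the barycenter of that set with
probability $\Omega(e^{-2\Theta})$. For $\eta$ of order $1/\log\Gamma$, the
finder of Theorem~\ref{thm:ball}(b) locates this barycenter to within $O(r)$.
The proofs are in Appendix~\ref{app:general}.

\section{Running Time for $(k,p)$-Clustering}

Table~\ref{tab} lists the bounds. The combinatorial algorithm is called once,
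on $\poly(k,\log(d/\eps))$ weighted points. For the Euclidean norm we can take
$\Gamma=2$, so Theorem~\ref{thm:kp}(b) also gives explicit centers with a
constant ratio in polynomial time.

\begin{table}[h]
\centering
\caption{Replicable $k$-medians. Factors that are polynomial in $1/\rho$ and
in $1/\eps$ or $1/\OPT$ are omitted. Here $\Delta\in[1,d]$ is the diameter of
the unit cube.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Norm & Ratio & Time and samples & Reference\\
\midrule
Sign-invariant & $O(1)$ & $\poly(k)\,(2\Delta)^{O(d)}$ & \cite{EKMVZ}\\
Euclidean & $O(1)$, partition only & $\poly(d)\,k^{O(\log\log k)}$ & \cite{EKMVZ}\\
\midrule
Sign-invariant & $O(\log\log k)$ & $\poly(k,d)$ & Theorem~\ref{thm:kp}(a)\\
Sign-invariant & $O(1/\gamma)$ & $\poly(d)\,k^{O(\log^\gamma k)}$ & Theorem~\ref{thm:kp}(a)\\
Arbitrary & $O(\log d)$ & $\poly(k,d)$ & Theorem~\ref{thm:kp}(b)\\
Arbitrary & $O(1)$ & $\poly(d)\,k^{O(\log k\log\log k)}$ & Theorem~\ref{thm:kp}(c)\\
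\bottomrule
\end{tabular}
\end{table}

\section{Replicable $k$-Centers}

\begin{assum}\label{assum}
The set $\cX$ is covered by $k$ balls of radius $r_*\le1$, each of mass at
least $\alpha\in(0,1/2]$. The algorithm knows $\alpha$ but not $r_*$.
\end{assum}

In \cite{EKMVZ} it is assumed that $n$ samples hit every cluster of a fixed
approximate solution with probability at least $q_0$. This implies
Assumption~\ref{assum} with $\alpha=\min(1/2,q_0/n)$ and with $r_*$ the cost
of that solution.

\begin{thm}[Theorem~\ref{thm:inf3}; Formal]\label{thm:kc}
Let $\eps,\rho\in(0,1)$ and $0<\delta\le\rho/3$. Take any ball finder from
Theorem~\ref{thm:ball}. Let $\Lambda$ be its blow-up and $N$ its budget at
$(r,\alpha)=(\eps,\alpha)$. There is a $\rho$-replicable algorithm that uses
$\poly(kN/(\alpha\rho))\log(1/\delta)$ time and samples. Under
Assumption~\ref{assum}, with probability at least $1-\delta$ it outputs at
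most $k$ centers with
$\sup_{x\in\cX}\dist(x,F)=O(\Lambda)(r_*+\eps)$.
\end{thm}

\section{Conclusion \& Future Work}

Replicable clustering needs only polynomial dependence on the dimension in
every normed space. For sign-invariant norms, a doubly logarithmic ratio is
achievable in fully polynomial time.

We have not obtained a constant ratio and polynomial time simultaneously for
all these norms, and we do not know how to do so for $\ell_\infty$. In
nearest neighbor search the corresponding trade-off is optimal for decision
trees \cite{ACP}, but we know no such lower bound for clustering. We also do
not recover the guarantee of \cite{EKMVZ} that the ratio of the combinatorial
algorithm is preserved up to a factor arbitrarily close to $1$. Finally, our
constants and exponents are far from practical, and it would be useful to
reduce them.

\appendix

\section{Useful Facts}\label{app:facts}

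\begin{fact}[Multiplicative Weights; \cite{FS}]\label{fact:mw}
For a finite set $\cJ$ and a horizon $n$, an efficient deterministic rule
chooses probability vectors $w_1,\dots,w_n$ on $\cJ$, with $w_i$ depending
only on $g_1,\dots,g_{i-1}$, such that for all
$g_1,\dots,g_n\in[0,1]^\cJ$,
\[
 \max_{J\in\cJ}\frac1n\sum_{i=1}^n g_{i,J}
 \le\frac1n\sum_{i=1}^n\langle w_i,g_i\rangle
 +O\Bigl(\sqrt{\tfrac{\log|\cJ|}n}\Bigr).
\]
\end{fact}

\begin{fact}[Convex Minimization; {\cite[Section 4.3]{GLS}}]\label{fact:cvx}
Suppose a convex body is given by a membership oracle, an inscribed Euclidean
ball and a circumscribed one. Given an oracle for a $1$-Lipschitz convex
function, a deterministic algorithm finds a point of the body whose value is
within $\xi$ of the minimum. Its time is polynomial in the dimension and in
the absolute logarithms of $\xi$ and of the two radii.
\end{fact}

The point returned in \cite{GLS} is only close to the body. Moving it
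slightly toward the center of the inscribed ball makes it feasible.

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Answer each query by averaging runs of the experiment on fresh samples. By
Hoeffding's inequality, $\poly(N/\rho)\log(1/\delta)$ runs bring the average
within $\rho/(8N^2)$ of the mean, except with probability $\delta/N$. Round
the average to the nearest point of $(\Z+\omega)/N$, where $\omega\in[0,1]$
is a fresh shared uniform offset. The total error is at most $1/N$.

Consider the ideal run that rounds the exact means. Each of its queries is
independent of the offset used for that query. So, except with probability
$\rho/4$, all its means are farther than $\rho/(8N^2)$ from the rounding
boundaries. Two real runs therefore both coincide with the ideal run, except
with probability $\rho/4+2\delta\le\rho$.

For privacy, reserve a separate block of $N$ samples for each run of each
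experiment. If an average uses $n$ runs, add Laplace noise of scale
$1/(n\eps_0)$ to it instead of rounding. Given the earlier replies, one
sample affects only one average, and by at most $1/n$. Hence the transcript
is $\eps_0$-private \cite{DMNS}, and $n=\poly(N/\eps_0)\log(1/\delta)$ makes
all replies valid with probability $1-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $U$ be the complement of the balls of radius $\Lambda r$ about the points
listed so far. Run the finder on $P$ conditioned on $U$, using rejection
sampling with a budget that suffices when $P(U)\ge\alpha$. Let $c$ be its
output, and estimate $P(U\cap B(c,\Lambda r))$ to within $\alpha^5/4$. If the
estimate is at least $\alpha^5/2$, list $c$ and repeat. Otherwise stop.

Each listed point removes mass at least $\alpha^5/4$ from $U$. This gives the
size bound and the first property. If a ball $B(x,r)$ of mass at least
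$\alpha$ is contained in $U$, then the hypothesis of the finder holds and
$P(U\cap B(c,\Lambda r))\ge\alpha^5$, so we do not stop. At the end, every
such ball therefore meets a listed ball.
\end{proof}

\section{Stars and Tests}\label{app:stars}

Fix an integer $q\ge32$ and $\tau\in(0,1/15]$. Assume that some ball of
radius $r$ has mass at least $\alpha$. For $f:\cB\to[0,1]$ define
\[
 P(f)=\int f\,dP,\quad
 Kf(x)=\int_{B(x,2r)}f\,dP,\quad
 S(f)=\Bigl(\int(Kf)^q\,dP\Bigr)^{1/q},\quad
 \Psi(f)=\frac{S(f)^2}{P(f)}.
\]
The current weight $f$ determines the following distributions. All densities
are with respect to $P$.
\begin{itemize}
\item The distribution $\sigma$ has density $f/P(f)$.
\item The \emph{hub} $x$ has density $(Kf)^q/S(f)^q$.
\item Given $x$, the \emph{leaves} $y,y'$ are independent, with density
$\mathbf 1_{B(x,2r)}f/Kf(x)$. The unconditional law of a leaf is $\pi$.
\end{itemize}
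In this appendix, in Appendix~\ref{app:sign} and in Appendix~\ref{app:log},
$\E$ and $\Pr$ refer to $(x,y,y')$. For a function $a$ we write $\sigma(a)$
and $\pi(a)$ for its means, and $\bar a(x)=K(fa)(x)/Kf(x)$ whenever
$Kf(x)>0$. Thus $\bar a(x)=\E[a(y)\mid x]$ and $\E\bar a(x)=\pi(a)$.

Put $\xi=\tau\alpha^6/3$. To \emph{test} $a:\cB\to[0,1]$, estimate
$S(g)^2-\Psi(f)P(g)$ to within $\xi$ for $g=fa$ and for $g=f(1-a)$. If an
estimate is at least $2\xi$, replace $f$ by that $g$ and \emph{restart}.
Otherwise $a$ \emph{passes}.

\begin{lem}\label{lem:test}
Start from $f\equiv1$ and perform any sequence of tests.
\begin{enumerate}
\item[(i)] There are at most $1/\xi$ restarts. At all times
$P(f)\ge\alpha^3$, $S(f)\ge\alpha^3$ and $\pi\le\alpha^{-3}P$.
\item[(ii)] If $a$ passes, then
\begin{equation}\label{eq:pass}
 \E\,\bar a(x)^q\le(\sigma(a)+\tau)^{q/2}
 \qquad\text{and}\qquad
 \sigma(a)\le2\pi(a)+\tau .
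\end{equation}
\item[(iii)] A test takes $O(1)$ queries of accuracy $(\tau\alpha)^{O(q)}$.
Estimating $\sigma(a)$ or $\pi(a)$ to within $\tau'$ takes $O(1)$ queries of
accuracy $\tau'\alpha^{O(q)}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) On the dense ball we have $K1\ge\alpha$, so
$\Psi(1)\ge\alpha^{2(q+1)/q}\ge\alpha^3$. Since $Kf\le P(f)$, we always have
$\Psi(f)\le P(f)\le1$. At a restart, $S(g)^2-\Psi(f)P(g)\ge\xi$, which gives
$P(g)>0$ and $\Psi(g)\ge\Psi(f)+\xi$. This bounds the number of restarts. It
also gives $P(f)\ge\Psi(f)\ge\alpha^3$ and
$S(f)^2=\Psi(f)P(f)\ge\alpha^6$. By H\"older's inequality, the density of
$\pi$ is at most $S(f)^{-q}\int(Kf)^{q-1}dP\le1/S(f)$.

(ii) Passing gives $S(fa)^2\le\Psi(f)P(fa)+3\xi$. Divide by
$S(f)^2=\Psi(f)P(f)\ge\alpha^6$ and use $\E\bar a(x)^q=S(fa)^q/S(f)^q$. This
is the first inequality. Apply it to $1-a$ and use Jensen's inequality to get
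$(1-\pi(a))^2\le1-\sigma(a)+\tau$, which implies the second.

(iii) For independent samples $x,y_1,\dots,y_q$ from $P$, the experiment
$\prod_i g(y_i)\mathbf 1[\norm{x-y_i}\le2r]$ has mean $S(g)^q$. For $g=f$,
multiplying it by $a(y_1)$ gives mean $S(f)^q\pi(a)$. The quantities $P(g)$
are means of one-sample experiments. All denominators are at least
$\alpha^{3q}$ by (i), and $|s^{2/q}-t^{2/q}|\le|s-t|^{2/q}$ for $s,t\ge0$.
\end{proof}

The functions we test below can be evaluated without evaluating $f$ and
without samples. So $f$ is a product of at most $1/\xi$ explicit factors, and
restarts multiply the budget by only $\poly(1/\xi)$.

We will need approximate medians. Suppose $u(y)$ takes values in a finite
grid on the line. Estimate $\sigma(u\le z)$ to within $0.1$ for every grid
value $z$, and take the smallest $z$ whose estimate is at least $1/2$. Then
\begin{equation}\label{eq:median}
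 \sigma(u<z)\le0.6\qquad\text{and}\qquad\sigma(u>z)\le0.6 .
\end{equation}

\section{Sign-Invariant Norms}\label{app:sign}

We prove Theorem~\ref{thm:ball}(a) by analyzing Algorithm~\ref{alg:median}
with $\tau=\alpha^3/16$.

\subsection{Encodings and Sketches}

Let $h=r/d$, and let $[y]$ be $y$ rounded coordinatewise to $h\Z^d$. Then
$\norm{y-[y]}\le r/2$, and $[y]\in[-1,1]^d$ for $y\in\cB$. Step 1 chooses
each $m_j$ so that \eqref{eq:median} holds for $u=[y]_j$ and $z=m_j$.

A \emph{threshold} is a pair $J=(j,I)$, where $j$ is a coordinate and
$I\subseteq[-1,1]$ is a segment between consecutive grid values. The set
$\cJ$ of thresholds has size at most $2d/h$. Define
$\chi(y)\in\{0,1\}^\cJ$ by setting $\chi_{j,I}(y)=1$ exactly when $I$ lies
between $m_j$ and $[y]_j$. By \eqref{eq:median}, $\sigma(\chi_J)\le0.6$ for
all $J$. For $b\in\R^\cJ$ put
\[
 \norm b_\cJ=\Bigl\lVert\Bigl(h\sum_I|b_{j,I}|\Bigr)_{j=1}^d\Bigr\rVert .
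\]
Since $\norm\cdot$ is sign-invariant, this is a norm that is monotone in the
absolute values of the entries, and
\begin{equation}\label{eq:iso}
 \norm{\chi(y)-\chi(y')}_\cJ=\norm{[y]-[y']},\qquad
 \norm{\chi(y)}_\cJ=\norm{[y]-m}.
\end{equation}

We call $b\in[0,1]^\cJ$ an \emph{$R$-sketch of $y$} if
$\norm{(\chi(y)-b)_+}_\cJ\le R$, where the positive part is taken entrywise.
By monotonicity, the $R$-sketches of $y$ form a convex set. For $R\ge r$ this
set contains the cube $[1-r/(2d),1]^\cJ$, so Fact~\ref{fact:cvx} applies to
it. An \emph{$R$-rule} is a map $a:\cB\to[0,1]^\cJ$ such that $a(y)$ is an
$R$-sketch of $y$ for every $y$.

\subsection{One Round}

\begin{lem}[Popular Thresholds Suffice]\label{lem:popular}
Let $a$ be an $R$-rule, let $\theta\in(0,1)$, and suppose $Kf(x)>0$. Define
$b_J(x)=\mathbf 1[\bar a_J(x)>\theta]$. Then $b(x)$ is an
$\frac{R+5r}{1-\theta}$-sketch of every $y\in\cB\cap B(x,2r)$.
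\end{lem}

\begin{proof}
Let $y'\in\cB\cap B(x,2r)$. Then $\norm{[y]-[y']}\le5r$, and entrywise
\[
 (\chi(y)-a(y'))_+\le|\chi(y)-\chi(y')|+(\chi(y')-a(y'))_+ .
\]
By \eqref{eq:iso}, $a(y')$ is an $(R+5r)$-sketch of $y$. By convexity, so is
the average $\bar a(x)$. If $(\chi_J(y)-b_J(x))_+\ne0$, then $\chi_J(y)=1$
and $\bar a_J(x)\le\theta$. Therefore
$(\chi(y)-b(x))_+\le(\chi(y)-\bar a(x))_+/(1-\theta)$ entrywise, and
monotonicity finishes the proof.
\end{proof}

\begin{lem}[Removing the Hubs]\label{lem:publish}
Let $R\ge r$. Suppose that for each hub $x$ there is a vector $b(x)$ that is
an $R$-sketch of every $y\in\cB\cap B(x,2r)$, and that $\E b_J(x)\le v$ for
all $J$. A query algorithm that is not given $b$ can compute an explicit
$R$-rule $a'$ with $\pi(a'_J)\le v+\tau$ for all $J$. It uses
$\poly(d/(r\tau))$ estimates of means under $\pi$, each to within $\tau/4$.
The rule can be evaluated in time $\poly(d/(r\tau))$.
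\end{lem}

\begin{proof}
Run Fact~\ref{fact:mw} for $n=O(\tau^{-2}\log|\cJ|)$ steps, so that its error
term is at most $\tau/4$. At step $i$, let $a^{(i)}(y)$ be the $R$-sketch of
$y$ that Fact~\ref{fact:cvx} returns when it minimizes
$\langle w_i,\cdot\rangle$ to within $\tau/4$. This defines an $R$-rule that
depends only on $m$, $R$ and $w_i$. Let $g_{i,J}\in[0,1]$ estimate
$\pi(a^{(i)}_J)$ to within $\tau/4$. Since $b(x)$ is feasible for each leaf
$y$ of $x$,
\[
 \langle w_i,g_i\rangle
 \le\E\langle w_i,a^{(i)}(y)\rangle+\frac\tau4
 \le\E\langle w_i,b(x)\rangle+\frac\tau2
 \le v+\frac\tau2 .
\]
By convexity $a'=\frac1n\sum_ia^{(i)}$ is an $R$-rule. By
Fact~\ref{fact:mw},
$\pi(a'_J)\le\frac1n\sum_ig_{i,J}+\tau/4\le v+\tau$.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:ball}(a)]
Set $v_0=2/3$, $R_0=0$, and
\[
 v_{t+1}=\max\{v_t^{q/8},\,8\tau\},\qquad
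 \theta_t=v_t^{1/4},\qquad
 R_{t+1}=\frac{R_t+5r}{1-\theta_t}.
\]
Let $T$ be the first index with $v_T=8\tau=\alpha^3/2$. For $t<T$ we have
$v_t=(2/3)^{(q/8)^t}$, so $T=O(1+\log L/\log q)$. Since $q/8\ge4$,
\[
 \prod_{t<T}\frac1{1-\theta_t}
 \le\prod_{t\ge0}\frac1{1-(2/3)^{4^{t-1}}}<40 .
\]
Hence $R_T\le200\,rT$.

By Lemma~\ref{lem:test}(i), the algorithm eventually completes Step 2 without
a restart. Consider that pass. We claim that for every $t\le T$,
\begin{equation}\label{eq:inv}
 a_t\text{ is an $R_t$-rule, and }\ \sigma(a_{t,J})+\tau\le v_t
 \ \text{ for all }J .
\end{equation}
This holds for $a_0=\chi$, because $0.6+\tau\le2/3$. Assume it for some
$t<T$. Let $b$ come from Lemma~\ref{lem:popular} applied to $a_t$ and
$\theta_t$. Each $a_{t,J}$ has passed its test, so Markov's inequality and
\eqref{eq:pass} give
\[
 \E b_J(x)\le\theta_t^{-q}\,\E\,\bar a_{t,J}(x)^q
 \le v_t^{-q/4}\,v_t^{q/2}=v_t^{q/4}.
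\]
Step 2(b) runs the algorithm of Lemma~\ref{lem:publish}. It returns an
$R_{t+1}$-rule with $\pi(a_{t+1,J})\le v_t^{q/4}+\tau$. These coordinates
also pass their tests, so the second inequality in \eqref{eq:pass} gives
\[
 \sigma(a_{t+1,J})+\tau\le2v_t^{q/4}+4\tau
 \le\tfrac12v_t^{q/8}+4\tau\le v_{t+1}.
\]
Here we used $v_t^{q/8}\le(2/3)^4<1/4$. This proves \eqref{eq:inv}.

Choose $x$ with $Kf(x)\ge S(f)\ge\alpha^3$. For every $J$,
\[
 \bar a_{T,J}(x)\le\frac{P(fa_{T,J})}{\alpha^3}
 \le\frac{\sigma(a_{T,J})}{\alpha^3}\le\frac12 .
\]
By Lemma~\ref{lem:popular} with $\theta=1/2$, the zero vector is a
$2(R_T+5r)$-sketch of every $y\in\cB\cap B(x,2r)$. By \eqref{eq:iso}, all
these points satisfy $\norm{y-m}\le(400T+11)r$. Their mass is at least
$Kf(x)\ge\alpha^3$, so the blow-up is $O(T)$.

There are $\poly(1/\alpha)$ restarts. Each pass makes $\poly(d/(r\alpha))$
queries of accuracy $\alpha^{O(q)}$, and each experiment evaluates $O(q)$
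functions in time $\poly(d/(r\alpha))$. This gives the budget.
\end{proof}

\section{Arbitrary Norms}\label{app:general}

\subsection{Logarithmic Blow-Up}\label{app:log}

Here $q=32$ and $h=r/\sqrt d$. Rounding to $h\Z^d$ moves a point by at most
$r/2$ in the Euclidean norm, and hence also in $\norm\cdot$. For a random
vector $u$ we write $\Var u=\E|u-\E u|^2$. The next lemma is the usual proof
of Cheeger's inequality, with the tests supplying the expansion.

\begin{lem}\label{lem:poincare}
Let $u:\cB\to h\Z^d$. Suppose $z_j$ satisfies \eqref{eq:median} for $u_j$,
and $|u_j-z_j|\le G$ everywhere. Suppose that all the functions
$\mathbf 1[\pm(u_j-z_j)\ge ih]$ with $1\le i\le G/h$ pass their tests, and
that $52\,dG^2\tau\le r^2$. Then
\[
 \Var u(y)\le169\,\E|u(y)-u(y')|^2+r^2 .
\]
\end{lem}

\begin{proof}
Let $a$ be one of the tested indicators, so that $\sigma(a)+\tau\le2/3$. Let
$\theta=\sqrt{5/6}$. By Markov's inequality and both parts of
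\eqref{eq:pass},
\[
 \Pr[\bar a(x)>\theta]\le\bigl(\tfrac65(\sigma(a)+\tau)\bigr)^{16}
 \le\tfrac65\bigl(\tfrac45\bigr)^{15}\cdot2(\pi(a)+\tau)
 \le\tfrac1{10}(\pi(a)+\tau).
\]
It follows that
\begin{equation}\label{eq:cond}
 \Pr[a(y)=1,\ a(y')=0]=\E[\bar a(1-\bar a)]
 \ge(1-\theta)\bigl(\pi(a)-\Pr[\bar a>\theta]\bigr)
 \ge\frac{\pi(a)}{13}-\tau .
\end{equation}
Let $g=(u_j(y)-z_j)_+$ and $g'=(u_j(y')-z_j)_+$. Write
$g^2=\sum_{i\ge1}(2i-1)h^2\,\mathbf 1[g\ge ih]$ and apply \eqref{eq:cond} to
each term. Since $g$ and $g'$ are exchangeable, Cauchy--Schwarz gives
\[
 \E g^2\le13\,\E(g^2-g'^2)_++13\tau G^2
 \le13\sqrt{\E(g-g')^2\;\E g^2}+13\tau G^2 .
\]
Hence $\E g^2\le169\,\E(g-g')^2+26\tau G^2$. The same holds for the negative
parts. The squared increments of the two parts add up to at most
$(u_j(y)-u_j(y'))^2$. Sum over both signs and all $j$, and use
$\Var u(y)\le\E|u(y)-z|^2$.
\end{proof}

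\begin{proof}[Proof of Theorem~\ref{thm:ball}(b)]
Put $R_t=5rt+r/2$. We construct points $m_t$ and maps $u_t:\cB\to h\Z^d$ with
\[
 \norm{y-m_t-u_t(y)}\le R_t\qquad\text{for all }y\in\cB .
\]
Start with $m_0=0$, and let $u_0(y)$ be $y$ rounded to the grid. Round $t$
has three steps.
\begin{enumerate}
\item Compute medians of $u_t$ and run the tests of
Lemma~\ref{lem:poincare}. After a restart, return to $t=0$.
\item Compute $e_t$ with $|e_t-\E u_t(y)|\le r$, and set $m_{t+1}=m_t+e_t$.
\item To define $u_{t+1}(y)$, minimize $|u|$ to within $r/2$ subject to
$\norm{y-m_{t+1}-u}\le R_t+4r$, using Fact~\ref{fact:cvx}. Round the result
to the grid.
\end{enumerate}
The output is $m_T$, scaled into $\cB$, for $T=O(\log\Gamma)$ chosen below.

Suppose the tests have passed up to round $t$. Let
$U(x)=\E[u_t(y')\mid x]$. Two leaves of a hub are within $4r$ of each other,
so $\norm{y-m_t-U(x)}\le R_t+4r$ for every leaf $y$ of $x$. Thus $U(x)-e_t$
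is feasible in step 3, and
\[
 |u_{t+1}(y)|\le|U(x)-\E U|+2r .
\]
By Lemma~\ref{lem:poincare},
\[
 \Var U=\Var u_t-\tfrac12\E|u_t(y)-u_t(y')|^2
 \le\bigl(1-\tfrac1{338}\bigr)\Var u_t+r^2 .
\]
With $s_t=(\E|u_t(y)|^2)^{1/2}$, we obtain
\[
 s_{t+1}\le\bigl(1-\tfrac1{676}\bigr)\sqrt{\Var u_t}+3r
 \le\bigl(1-\tfrac1{676}\bigr)s_t+3r .
\]
By \eqref{eq:john} we have $|u_0(y)-u_0(y')|\le5\Gamma r$, so
Lemma~\ref{lem:poincare} gives $\sqrt{\Var u_0}\le66\,\Gamma r$. Hence
$s_t=O(\Gamma r)$ for all $t\ge1$, and $s_T\le2029\,r$ for a suitable
$T=O(\log\Gamma)$. By Markov's inequality and \eqref{eq:john}, the ball
$B(m_T,R_T+4058\,r)$ has $\pi$-mass at least $3/4$. By
Lemma~\ref{lem:test}(i), its $P$-mass is at least $3\alpha^3/4\ge\alpha^4$.

It remains to choose $G$ and $\tau$. Inductively, the bounds on $s_t$ give
$|m_t|=O(\Gamma T)$. Since $u=y-m_{t+1}$ is feasible in step 3, we have
$|u_t(y)|=O(\Gamma T)$ for all $y\in\cB$. So we may fix $G=O(\Gamma T)$ in
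advance and take $\tau=r^2/(52\,dG^2)$. By Lemma~\ref{lem:test}, the budget
is $\poly(d/(r\alpha))$.
\end{proof}

\subsection{Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
First let $y_1,\dots,y_M$ be independent samples from $\mu$, and define
$\hat\mu_i$ and $\nu_i$ from them. Put $D_i=W\hat\mu_i-W\mu$. Since
$\mu=\mathcal G(\mu)$,
\[
 \KL(\mu\,\|\,\nu_i)=\lambda\int D_i\,d\mu+\ln\int e^{-\lambda D_i}\,d\mu .
\]
For each fixed $z$, the variable $D_i(z)$ is a centered average of $i$
independent $[0,1]$-valued variables. So the first term has mean zero, and
Hoeffding's lemma gives $\E e^{-\lambda D_i(z)}\le e^{\lambda^2/(8i)}$. By
Jensen's inequality,
\begin{equation}\label{eq:predict}
 \E\KL(\mu\,\|\,\nu_i)\le\frac{\lambda^2}{8i}.
\end{equation}
Let $\mathcal E$ be the set of sequences $(y_1,\dots,y_M)$ for which
$\TV(\nu_M,\mu)\le\eta$. By \eqref{eq:predict} with $i=M$, Markov's
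inequality and Pinsker's inequality, $\mu^{\otimes M}(\mathcal E)\ge1/2$.

Now let $\mathcal Q$ be the law of the first $M$ points of the
self-attracting process. We have $d\mu/dP\le e^\lambda$. The chain rule and
\eqref{eq:predict} give
\[
 \KL(\mu^{\otimes M}\,\|\,\mathcal Q)
 =\KL(\mu\,\|\,P)+\sum_{i=1}^{M-1}\E\KL(\mu\,\|\,\nu_i)\le\Theta .
\]
The data processing inequality for the indicator of $\mathcal E$ yields
$\Theta\ge\frac12\ln(1/\mathcal Q(\mathcal E))-\ln2$, which is the claim.
\end{proof}

\begin{lem}[A Localized Equilibrium]\label{lem:local}
Suppose some ball of radius $r$ has mass at least $\alpha$. Let
$W(y,z)=\mathbf 1[\norm{y-z}>2r]$ and $\lambda=4L+2\ln(1/\eta)$. Then there
are an equilibrium $\mu$ and a set $H\subseteq\cB$ of diameter at most $4r$
with $\mu(H)\ge1-\eta$ and $P(H)\ge(1-\eta)\alpha^2$.
\end{lem}

\begin{proof}
Write $\langle\nu,W\mu\rangle=\int W\mu\,d\nu$. Minimize
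\[
 \Phi(\mu)=\tfrac\lambda2\langle\mu,W\mu\rangle+\KL(\mu\,\|\,P)
\]
over probability measures with $d\mu/dP\le e^\lambda$. These densities form a
weakly compact subset of $L^2(P)$. The first term of $\Phi$ is weakly
continuous on this set, because $W$ is a Hilbert--Schmidt kernel. The second
is weakly lower semicontinuous. So a minimizer $\mu$ exists. Comparing with
$P$ conditioned on the dense ball gives $\Phi(\mu)\le L$.

For every $\nu$ in this set,
\begin{equation}\label{eq:gibbs}
 \lambda\langle\nu,W\mu\rangle+\KL(\nu\,\|\,P)
 =\KL(\nu\,\|\,\mathcal G(\mu))-\ln Z(\mu).
\end{equation}
The measure $\mathcal G(\mu)$ belongs to the set. By the symmetry of $W$, the
convexity of $\KL$ and \eqref{eq:gibbs},
\[
 \Phi\bigl((1-t)\mu+t\mathcal G(\mu)\bigr)
 \le\Phi(\mu)-t\KL(\mu\,\|\,\mathcal G(\mu))+O(\lambda t^2).
\]
Letting $t\downarrow0$ shows that $\mu=\mathcal G(\mu)$. Then
\eqref{eq:gibbs} with $\nu=\mu$ gives $-\ln Z(\mu)\le2\Phi(\mu)\le2L$, that
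is, $Z(\mu)\ge\alpha^2$.

Let $H=\{z\in\cB:W\mu(z)<1/2\}$. For $z\in H$ we have $\mu(B(z,2r))>1/2$. Any
two such balls meet, so $H$ has diameter at most $4r$. Outside $H$ the density
of $\mu$ is at most $e^{-\lambda/2}\alpha^{-2}=\eta$, so $\mu(H)\ge1-\eta$.
The density is at most $\alpha^{-2}$ everywhere, which gives the bound on
$P(H)$.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:ball}(c)]
Let $\Lambda_0=O(\log\Gamma)$ be the blow-up from part (b), and put
$\eta=1/(9(\Lambda_0+1))\le1/18$. Take $W,\lambda,\mu,H$ from
Lemma~\ref{lem:local} and $M,\Theta$ from Theorem~\ref{thm:eq}. Let $\mu_H$
be $\mu$ conditioned on $H$, and let $c^\circ$ be its mean. Then
$H\subseteq B(c^\circ,4r)$.

Define a distribution $P'$ on $\cB$ as follows. Run the self-attracting
process for $M$ steps. Draw $z_0,\dots,z_n$ independently from $\nu_M$, where
$n=\lceil16\Gamma^2/\eta^2\rceil$. Let $\tilde z_i=z_i$ if
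$\norm{z_i-z_0}\le4r$, and let $\tilde z_i=z_0$ otherwise. Output
$\frac1n\sum_{i=1}^n\tilde z_i$. Each draw can be made by rejection sampling
from $P$, with acceptance probability at least $e^{-\lambda}$. So $P'$ can be
sampled in expected time $\poly(d/\alpha)$, without knowing $\mu$.

Condition on a run with $\TV(\nu_M,\mu)\le\eta$, so that
$\TV(\nu_M,\mu_H)\le2\eta$. With probability at least $1-2\eta$ we have
$z_0\in H$; condition on such a $z_0$ too. The map $z\mapsto\tilde z$ is the
identity on $H$, and its range has diameter at most $8r$. Therefore
$\norm{\E\tilde z_1-c^\circ}\le16\eta r$. By \eqref{eq:john}, the variance of
the output is at most $(4\Gamma r)^2/n\le\eta^2r^2$. So with probability at
least $3/4$ the output is within $2\eta r$ of its mean. Since
$\frac34(1-2\eta)\ge\frac12$, Theorem~\ref{thm:eq} gives
\[
 P'\bigl(B(c^\circ,18\eta r)\bigr)\ge\alpha':=\tfrac18e^{-2\Theta}.
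\]

Apply Lemma~\ref{lem:cover} to $P'$, with the finder from part (b), radius
$18\eta r$ and mass $\alpha'$. The list contains a point within
$(\Lambda_0+1)\cdot18\eta r=2r$ of $c^\circ$. The ball of radius $6r$ about
that point contains $H$. Estimate $P(B(c,6r))$ to within $\alpha^2/4$ for
every listed $c$, and output the point with the largest estimate. Its ball
has mass at least $(\frac{17}{18}-\frac12)\alpha^2\ge\alpha^4$.

The budget is $\poly(d/(r\alpha\alpha'))$. With
$\ell=\ln(1/\eta)=O(\log\log\Gamma)$, we have
\[
 \Theta=O\bigl((L+\ell)^2(\log L+\ell)\bigr).
\]
If $\ln\Gamma\le L^3$, then $\ell=O(\log L)$ and $\Theta=O(L^2\log L)$.
Otherwise $\Theta=O(\log^{2/3}\Gamma\cdot\log\log\Gamma)=O(\log\Gamma)$. In
both cases $1/\alpha'\le\poly(d)\exp(O(L^2\log L))$.
\end{proof}

\section{$(k,p)$-Clustering}\label{app:kp}

\begin{lem}[Bicriteria Solution]\label{lem:bi}
Let $\alpha=1/(2k)$ and $\eps'\in(0,1/2]$, and take a ball finder with
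blow-up $\Lambda$. With $n=O(k^5\log^2(\Lambda/\eps'))$ calls to it, all at
radii at least $\eps'/(40\Lambda)$, a query algorithm can find a set
$C\subseteq\cB$ of at most $n+1$ points with
\begin{equation}\label{eq:bi}
 \cost(C)\le2(20\Lambda)^p\OPT+\eps' .
\end{equation}
\end{lem}

\begin{proof}
Start with $C=\{0\}$. In each round let $D(x)=\dist(x,C)\le1$. For every
power of two $r\in[\eps'/(40\Lambda),1]$, call the finder on the distribution
$P_r$ whose density is proportional to $D^p\,\mathbf 1[D\ge2\Lambda r]$. Use
rejection sampling, with a budget that suffices when the normalizing constant
is at least $\alpha\eps'$. Add all outputs to $C$. We show that a round which
starts with \eqref{eq:bi} false multiplies the cost by at most
$1-\alpha^5/2$. Since the cost never increases,
$\lceil2\alpha^{-5}\ln(1/\eps')\rceil$ rounds then suffice.

Let $c^*(x)$ be the nearest center to $x$ in an optimal solution. Call $x$
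\emph{inner} if $\norm{x-c^*(x)}\le D(x)/(20\Lambda)$ and
$D(x)^p\ge\eps'/2$. The other points contribute at most
$(20\Lambda)^p\OPT+\eps'/2<\cost(C)/2$ to the cost of $C$. So for some
optimal center $c^*$, the set $A$ of its inner points contributes at least
$\alpha\cost(C)$.

For $x\in A$ we have $|D(x)-D(c^*)|\le D(x)/20$, and so
$\frac{20}{21}D(c^*)\le D(x)\le\frac{20}{19}D(c^*)$. Let $r$ be the power of
two with
\[
 \frac{D(c^*)}{19\Lambda}\le r<\frac{2D(c^*)}{19\Lambda}.
\]
Then $r\ge D(x)/(20\Lambda)\ge\eps'/(40\Lambda)$ for $x\in A$, so this radius
is tried, and $A\subseteq B(c^*,r)$. Also $D\ge2\Lambda r$ on $A$. Hence the
normalizing constant of $P_r$ is at least $\alpha\cost(C)\ge\alpha\eps'$, and
$P_r(B(c^*,r))\ge\alpha$.

The finder therefore returns $c$ with $P_r(B(c,\Lambda r))\ge\alpha^4$. The
points of $B(c,\Lambda r)$ with $D\ge2\Lambda r$ contribute at least
$\alpha^5\cost(C)$ to the cost. Adding $c$ at least halves their distances.
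\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kp}]
Apply Lemma~\ref{lem:bi} with the appropriate part of
Theorem~\ref{thm:ball}. Assign each point to its nearest center in $C$,
breaking ties by a fixed order, and let $w_c$ be the mass assigned to $c$.
With $|C|$ queries, obtain $\hat w\ge0$ with $\norm{\hat w-w}_1\le\eps'$.
Simulate everything so far by Lemma~\ref{lem:sim}.

Run a $\beta$-approximation algorithm on the weighted instance $(C,\hat w)$
and output its centers $F$. Local search \cite{GT} gives a polynomial-time
choice with $\beta$ depending only on $p$, since restricting the centers to
input points costs at most a factor $2^p$. The instance is replicable, and so
$F$ is replicable too.

Write $\cost_w$ and $\cost_{\hat w}$ for the weighted costs on $C$. They
differ by at most $\eps'$ for any set of centers in $\cB$. Let $F^*$ be
optimal for $P$. By the triangle inequality,
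\[
 \cost(F)\le2^p\bigl(\cost(C)+\cost_w(F)\bigr),\qquad
 \cost_w(F^*)\le2^p\bigl(\cost(C)+\OPT\bigr).
\]
Also $\cost_w(F)\le\beta(\cost_w(F^*)+\eps')+\eps'$. Together these give
$\cost(F)=O(4^p\beta)(\cost(C)+\OPT+\eps')$. Now use \eqref{eq:bi}, and take
$\eps'$ to be a small constant multiple of $\eps/(4^p\beta)$. The time bounds
follow from Theorem~\ref{thm:ball} with $L=\ln(2k)$.
\end{proof}

\section{$k$-Centers}\label{app:kc}

\begin{proof}[Proof of Theorem~\ref{thm:kc}]
For every power of two $r\in[\eps,1]$, compute a list $C_r$ by
Lemma~\ref{lem:cover}. Estimate to within $\alpha/4$ the mass of the points
farther than $(\Lambda+2)r$ from $C_r$. Accept $r$ if the estimate is at most
$\alpha/2$.

If $r\ge r_*$, then the center of each of the $k$ balls is within
$(\Lambda+1)r$ of $C_r$. That mass is then zero, and $r$ is accepted. So the
smallest accepted $r$ is at most $2\max(r_*,\eps)$. Fix this $r$.

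The mass farther than $(\Lambda+2)r$ from $C_r$ is less than $\alpha$, so
each of the $k$ balls has a point within $(\Lambda+2)r$ of $C_r$. Thus all of
$\cX$ is within $(\Lambda+2)r+2r_*$ of $C_r$. In the other direction, each
point of $C_r$ is within $\Lambda r$ of $\cX$, so $C_r$ is covered by $k$
balls of radius $r_*+\Lambda r$. Farthest-first traversal \cite{Gonzalez}
therefore selects a set $F$ of at most $k$ points of $C_r$ that covers $C_r$
with radius $2(r_*+\Lambda r)$. Altogether,
\[
 \sup_{x\in\cX}\dist(x,F)\le(3\Lambda+2)r+4r_*=O(\Lambda)(r_*+\eps).
\]
This is a query algorithm, and Lemma~\ref{lem:sim} makes it replicable.
\end{proof}

\end{document}
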